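# Duality Gaps and Branch-and-Bound Trees for Random Capacitated Plant Location Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We analyze the random test problems that Cornuéjols, Sridharan and Thizy introduced for the Capacitated Plant Location Problem. Suppose there are $m$ facilities and $n$ clients with $m^{5/4}\le n\le m^{3/2-\varepsilon}$, and total capacity is a fixed multiple $\rho>1$ of total demand. We prove two laws, each valid up to logarithmic factors with probability tending to one. First, each of the seven classical linear programming and Lagrangian bounds has an absolute gap of $n^2/m^2$. Second, best-bound enumeration on the facility variables generates a tree whose size has logarithm $n/\sqrt m$. The upper estimates hold for the weakest bound and the worst branching rule, and the lower estimates for the strongest bound and the best rule. For $m\le n<m^{5/4}$ we prove subexponential upper bounds that we do not match. (Keywords: plant location; probabilistic analysis; branch and bound.)

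## 1. Introduction

A firm choosing sites for its plants must weigh fixed costs against shipping costs, knowing that each plant has a limited output. With $m$ candidate facilities and $n$ clients, this is the Capacitated Plant Location Problem (CPLP)

$$Z=\text{Min }\sum_i\sum_j c_{ij}x_{ij}+\sum_j f_jy_j$$

(D) $\quad\sum_j x_{ij}=1$ for all $i$

(C) $\quad\sum_i d_ix_{ij}\le s_jy_j$ for all $j$

(N) $\quad 0\le x_{ij}\le 1,\ 0\le y_j\le 1$ for all $i,j$

(I) $\quad y_j$ integer for all $j$.

Here $d_i$, $s_j$ and $f_j$ are the demands, capacities and fixed costs. The usual relaxations also draw on the valid inequalities

(B) $\quad x_{ij}\le y_j$ for all $i,j$

(T) $\quad\sum_j s_jy_j\ge\sum_i d_i$.

Cornuéjols, Sridharan and Thizy [7] proved that 41 relaxations of this system produce only seven distinct bounds. In their notation, the two extremes are the following.

- $Z^{BI}$ is the value of the linear program with constraints (D), (C), (N).
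- $Z_C$ is the Lagrangian dual with respect to (C). It is the least cost of a point that satisfies (C) and lies in the convex hull of the solutions of (D), (B), (T), (N), (I).

Each of the seven bounds $Z_R$ satisfies [7, Theorem 1]

$$Z^{BI}\le Z_R\le Z_C\le Z. \tag{1.1}$$

The bounds are meant for enumeration. By a *tree* we mean a binary tree in which each internal node fixes a new variable $y_j$ to 0 or 1. Fixing $y_j=0$ deletes a facility, and fixing $y_j=1$ amounts to paying $f_j$ in advance, so (1.1) holds at every node. A tree is *complete* if every leaf is infeasible or has bound at least $Z$. Proving optimality with these bounds and this kind of branching requires a complete tree. The *best-bound* method always explores an open node of least bound, so it never branches at a node whose bound exceeds $Z$.

To compare the bounds, [7] introduced a random generator with unequal capacities and economies of scale. It has become a standard benchmark, both for exact algorithms [13] and for learned branching rules [12]. The probabilistic analysis in [7] concerns a different model, with identical facilities, in which the bounds fall into three classes. We ask how large the gaps and the trees are for the generator itself.

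The closest earlier results known to us concern other models.

- Dyer and Frieze [11] bounded the gap of random integer programs with a fixed number of constraints.
- Dey, Dubey and Molinaro [9] and Borst, Dadush, Huiberts and Tiwari [6] deduced from such gaps that best-bound trees have polynomial size.
- Ahn, Cooper, Cornuéjols and Frieze [1] found a constant relative gap for the random Euclidean $k$-median problem.
- In the worst case, the standard linear relaxation of metric CPLP has an unbounded ratio, even after many rounds of lifting [14]. A much larger relaxation has a bounded ratio [3].

Section 2 states our main result, Theorem 1. It determines the exponents of both the gap and the tree size when $m^{5/4}\le n\le m^{3/2-\varepsilon}$. Neither exponent depends on the choice of bound or of branching variable.

Section 3 contains the main tool, a stability inequality for the dual prices of the Euclidean transportation problem. Related inequalities are known for squared distances and continuous demand; see Delalande and Mérigot [8]. Ours applies to unsquared distances and sampled clients, simultaneously for all capacity vectors.

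Section 4 proves the upper bounds, for all $m\le n\le m^{3/2}$. The passage from reduced costs to tree size follows [6, 9]. Section 5 proves the lower bounds. It uses the threshold property of random costs, as in Beier and Vöcking [5], and half-integral points, as in [10].

## 2. The Probabilistic Model

Fix $\rho>1$. Following [7, Section 4], we assume that, with all draws independent:

(i) the clients $z_i$ and facilities $p_j$ are uniform in the unit square, and $c_{ij}=10\,d_i|z_i-p_j|$;

(ii) $d_i$ is uniform in $[5,35]$;

(iii) $\sigma_j$ is uniform in $[10,160]$, and the $s_j$ are proportional to the $\sigma_j$ with $\sum_js_j=\rho\sum_id_i$;

(iv) $f_j=U_j+V_j\sqrt{\sigma_j}$, with $U_j$ uniform in $[0,90]$ and $V_j$ uniform in $[100,110]$.

Doubling the fixed costs, as in some tests of [7], changes only constants.

Put $\kappa=n/m$ and $L=\ln m$. Implied constants may depend on $\rho$ and $\varepsilon$, and $\tilde O,\tilde\Omega,\tilde\Theta$ also hide fixed powers of $L$. An event is *very likely* if its probability is $1-O(m^{-10})$.

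**Theorem 1** *Assume (i)–(iv) and $m^{5/4}\le n\le m^{3/2-\varepsilon}$ for some fixed $\varepsilon>0$. With probability $1-o(1)$, each of the seven bounds $Z_R$ has the following properties.*

*(a) $Z-Z_R=\tilde\Theta(n^2/m^2)$.*

*(b) Every complete tree has at least $\exp(\tilde\Omega(n/\sqrt m))$ nodes.*

*(c) With any branching rule, the best-bound method generates at most $\exp(\tilde O(n/\sqrt m))$ nodes.*

Proof: When $n\ge m^{5/4}$ we have $(mn)^{1/3}\le n/\sqrt m\le\kappa^3$. The result therefore follows from (1.1) and Theorems 3 and 4 below. □

It is convenient to change units without changing any cost. Multiply lengths by $\sqrt m$, so that the points lie in $S=[0,\sqrt m]^2$. Scale demands and capacities so that $\sum_id_i=m$. Then $d_i=\Theta(1/\kappa)$, $s_j=\Theta(1)$ and $f_j=\Theta(1)$. The objective becomes $f\cdot y+\beta\,\ell(x)$, where

$$\ell(x)=\sum_i\sum_jd_ix_{ij}|z_i-p_j|,\qquad \beta=\Theta(\kappa/\sqrt m).$$

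By Chernoff's bound it is very likely that

$$\text{every disc of radius } r\ge1 \text{ contains } O(r^2L) \text{ facilities.}\tag{2.1}$$

A *capacity vector* is any $w\ge0$ with $\sum_jw_j\ge m$. Let $G(w)$ be the least $\ell(x)$ over assignments whose loads $\sum_id_ix_{ij}$ are at most $w_j$. By duality,

$$G(w)=\max_{u\ge0}\ \sum_id_i\pi_u(z_i)-w\cdot u,\qquad \pi_u(z)=\min_j\,(|z-p_j|+u_j).$$

Lowering each $u_j$ to $\pi_u(p_j)$ leaves $\pi_u$ unchanged. Hence some maximizer has $u_j=\pi_u(p_j)$ for all $j$, and we call it a *price vector* for $w$. It satisfies

$$G(w')\ge G(w)-u\cdot(w'-w).\tag{2.2}$$

We write $sy$ for the vector with entries $s_jy_j$.

## 3. Stability of the Transportation Prices

Divide $S$ repeatedly into quarters until the side lies in $(1/2,1]$. This gives $O(L)$ levels of *dyadic squares*. For $\gamma\in\mathbb R^m$, let $\gamma(Q)$ be the sum of $\gamma_j$ over the facilities in $Q$, and put

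$$\|\gamma\|^2=\sum_{Q\text{ dyadic}}\gamma(Q)^2 .$$

**Theorem 2** *Assume (i)–(iv) and $m\le n\le m^{3/2}$. Very likely the positions have the following property. Let $u,u'$ be price vectors for any capacity vectors $w,w'$, and put $\delta=w'-w$ and $X=(u-u')\cdot\delta$. Then every $\gamma$ with sum zero satisfies*

$$|\gamma\cdot(u'-u)|=O\Big(\|\gamma\|_1+L\|\gamma\|\sqrt{X+mL/\kappa}\Big).\tag{3.1}$$

*If $\delta$ has sum zero, then*

$$G(w')\le G(w)-u\cdot\delta+O\Big(\|\delta\|_1+L^2\|\delta\|^2+L^{3/2}\|\delta\|\sqrt{m/\kappa}\Big).\tag{3.2}$$

Proof: Let $\psi=\pi_{u'}-\pi_u$, which is 2-Lipschitz. Define

$$b(z)=\min\{(u'_j-u_j)-(u'_k-u_k):\ j\text{ attains }\pi_u(z),\ k\text{ attains }\pi_{u'}(z)\}.$$

For such $j,k$ we have $u'_k-u_k\le\psi(z)\le u'_j-u_j$, so $b\ge0$.

Let $\lambda,\lambda'$ be the loads of optimal assignments for $w,w'$. By complementary slackness, these assignments use only facilities that attain the respective minima. Moreover $u\cdot\lambda=u\cdot w$ and $u'\cdot\lambda'=u'\cdot w'$. Therefore

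$$\sum_id_ib(z_i)\le(u'-u)\cdot(\lambda-\lambda')\le X .$$

For each smallest dyadic square $Q$, let $t_Q=\int_Q|\nabla\psi|$. Lemmas 1 and 3 below, together with (2.1), give

$$\sum_Qt_Q^2=O\big(L(X+mL/\kappa)\big).\tag{3.3}$$

Write $\psi_P$ for the mean of $\psi$ over $P$. Let $P$ be a dyadic square of side $h$ and let $P'$ be one of its quarters. The $L^1$ Poincaré inequality gives $|\psi_{P'}-\psi_P|=O(h^{-1}\int_P|\nabla\psi|)$. Since $P$ contains $O(h^2)$ smallest squares,

$$|\psi_{P'}-\psi_P|^2=O\Big(\sum_{Q\subseteq P}t_Q^2\Big).$$

By (3.3), the sum of these quantities over all $P'$ is $O(L^2(X+mL/\kappa))$.

Now $u'_j-u_j=\psi(p_j)$ is within 3 of the mean of $\psi$ over the smallest square containing $p_j$. Telescoping over the levels and using $\gamma(S)=0$, we get

$$\gamma\cdot(u'-u)=\sum_{P'}(\psi_{P'}-\psi_P)\,\gamma(P')+O(\|\gamma\|_1).$$

The Cauchy–Schwarz inequality yields (3.1).

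Finally, (2.2) with $w$ and $w'$ exchanged gives $G(w')\le G(w)-u\cdot\delta+X$. Taking $\gamma=\delta$ in (3.1) and solving for $X$ proves (3.2). □

**Lemma 1:** *Let $Q$ be a square of side at most 1, with $N$ facilities within distance 1 of it. For all $u,u'\in\mathbb R^m$,*

$$\Big(\int_Q|\nabla\psi|\Big)^2=O(N+1)\int_Q\min(b,3).$$

Proof: Let $[a_0,a_1]$ be the range of $\psi$ on $Q$, so that $a_1-a_0<3$. Put

$$v_j=\min(u_j,\,u'_j-a_0),\qquad v'_j=\min(u'_j,\,u_j+a_1).$$

On $Q$ we have $\pi_v=\pi_u$ and $\pi_{v'}=\pi_{u'}$, and a minimizer for $u$ or $u'$ remains one for $v$ or $v'$. Also $v'_j-v_j$ is the point of $[a_0,a_1]$ nearest to $u'_j-u_j$. So the function $\bar b$, defined from $v,v'$ as $b$ was from $u,u'$, satisfies $\bar b\le\min(b,3)$ on $Q$.

Consider

$$\Phi(z,t)=\min_j\big(|z-p_j|+(1-t)v_j+tv'_j\big)-\tfrac12|z|^2-\sum_{k\text{ near}}|z-p_k|,$$

where the sum is over the $N$ nearby facilities. The distance to any other facility has Hessian at most the identity near $Q$. Hence $\Phi$ is a minimum of concave functions, and is jointly concave on a neighborhood of $Q\times[0,1]$.

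Smooth $\Phi$ by convolution with a narrow kernel. For either coordinate $z_e$, concavity gives $|\Phi_{z_et}|^2\le\Phi_{z_ez_e}\Phi_{tt}$. Integrating over $Q\times[0,1]$ and applying Cauchy–Schwarz,

$$\Big(\int_Q|\Phi_{z_e}(z,1)-\Phi_{z_e}(z,0)|\Big)^2\le\iint(-\Phi_{z_ez_e})\cdot\int_Q\big(\Phi_t(z,0)-\Phi_t(z,1)\big).$$

The first factor on the right is $O(N+1)$, because $\Phi_{z_e}$ varies by $O(N+1)$.

Two distinct facilities tie only on a set of area zero. So, as the kernel shrinks, the second factor tends to $\int_Q\bar b$ by dominated convergence. Meanwhile $\Phi(\cdot,1)-\Phi(\cdot,0)$ tends uniformly to $\psi$ on $Q$. Total variation is lower semicontinuous, and the lemma follows. □

**Lemma 2:** (Vapnik; see [4]) *Let $P_n$ be the empirical measure of $n$ independent points with law $P$. Suppose a class of sets cuts out at most $M$ subsets from any $2n$ points. Then, except with probability $4Me^{-n\zeta^2/4}$, every set $A$ in the class satisfies $P(A)-P_n(A)\le\zeta\sqrt{P(A)}$.*

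**Lemma 3:** *Very likely, for all $u,u'\in\mathbb R^m$,*

$$\int_S\min(b,3)=O\Big(\sum_id_ib(z_i)+mL/\kappa\Big).$$

Proof: Fix the facilities and consider the sets $\{b>t\}$. For $2n$ given points, membership is decided by the signs of $O(nm^2)$ affine functions of $(u,u',t)\in\mathbb R^{2m+1}$. So we may take $M=\exp(O(mL))$.

Lemma 2 with $\zeta^2=O(L/\kappa)$ gives $P(A)\le2P_n(A)+\zeta^2$ for all these sets. Multiply by the area $m$ of $S$, use $d_i=\Theta(m/n)$, and integrate over $0\le t\le3$. □

We close this section with some notation. Put

$$H(k)=L^3k+L^2\sqrt{km/\kappa}.$$

The error term in (3.2) is $O(H(k))$ whenever $\|\delta\|_1=O(k)$ and $\|\delta\|^2=O(kL)$.

Order the facilities so that those in each dyadic square are consecutive. Call a vector *$k$-balanced* if it has $O(k)$ nonzero entries, sum zero, and partial sums $O(1)$ in this order. Such a vector satisfies both norm bounds, since each level has $O(k)$ nonzero terms, each of size $O(1)$.

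## 4. Upper Bounds

Let

$$K=L^3\big(n/\sqrt m+(mn)^{1/3}\big).$$

Substituting $\beta=\Theta(\kappa/\sqrt m)$ shows that

$$\beta H(k)=O(kK/m)\quad\text{for } k\ge K.\tag{4.1}$$

**Theorem 3** *Assume (i)–(iv) and $m\le n\le m^{3/2}$. Very likely:*

*(a) $Z-Z^{BI}=O(K^2/m)$, and rounding an optimal solution of the linear program achieves this error.*

*(b) With any of the seven bounds and any branching rule, the best-bound method generates $\exp(O(K))$ nodes.*

Proof: We have $Z^{BI}=\min f\cdot y+\beta G(sy)$, over $y\in[0,1]^m$ with $s\cdot y\ge m$. By duality, an optimal $y^*$ has a price vector $u$ whose reduced costs

$$r_j=f_j-\beta s_ju_j$$

satisfy $y^*_j=1$ when $r_j<0$ and $y_j^*=0$ when $r_j>0$. Call $(y^*,u)$ an *optimal couple*.

Since $\rho>1$, some facility has load below $s_j$. For this facility, either $u_j=0$ or $r_j\ge0$. As $\pi_u$ is 1-Lipschitz, it follows that

$$\max_ju_j=O(\sqrt m).\tag{4.2}$$

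Lemma 4 below shows that, very likely,

$$|\{j:|r_j|\le t\}|=O(K+mt)\quad\text{for all }t\ge0.\tag{4.3}$$

In particular, $y^*$ has $O(K)$ fractional entries.

(a) Round the fractional entries in order. Round down whenever this keeps the partial sum of $\delta=s(y-y^*)$ nonnegative, and round up otherwise. All partial sums then lie in $[0,\max_js_j]$, so $y$ satisfies (T).

Reduce the positive entries of $\delta$ by $O(1)$ in total to obtain a $K$-balanced vector $\delta'$. We have $G(sy)\le G(sy^*+\delta')$, and $r_j=0$ for the rounded entries. By (3.2), the cost exceeds $Z^{BI}$ by at most

$$\beta u\cdot(\delta-\delta')+O(\beta H(K)).$$

This is $O(K^2/m)$ by (4.1), (4.2) and $K\ge\sqrt m$.

(b) Let $\bar y_j=1$ if $r_j<0$, and $\bar y_j=0$ otherwise. By (2.2), every $y$ feasible for the linear program satisfies

$$f\cdot y+\beta G(sy)\ge Z^{BI}+\sum_j|r_j|\,|y_j-\bar y_j|.\tag{4.4}$$

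Take a node at which the method branches, and complete its fixed values by $\bar y$. Its bound is at most $Z$, so the resulting 0,1 vector satisfies $\sum_j|r_j||y_j-\bar y_j|\le Z-Z^{BI}$. The number of such vectors is at most

$$e^{(m/K)(Z-Z^{BI})}\prod_j\big(1+e^{-m|r_j|/K}\big).$$

By (4.3), $\sum_je^{-m|r_j|/K}=O(K)$. With (a), the number is therefore $\exp(O(K))$. Each vector arises from at most $m+1$ nodes, since these nodes lie on one path. □

**Lemma 4:** *Very likely, every optimal couple satisfies (4.3).*

Proof: Fix all data except the $U_j$, with positions as in Theorem 2. It suffices to treat $t=h/m$ for $h=0,\dots,m$. Let $k=\lceil C(K+h)\rceil$ for a large constant $C$. We may assume $k\le m$.

Take a set $F$ of $k$ facilities, in the order of Section 3. The *pattern* of $y$ is the list of integer parts of the partial sums of $s_jy_j$ along $F$. There are $e^{O(k)}$ patterns. Fix one, and fix the costs outside $F$. Call the costs on $F$ *bad* if some optimal couple has this pattern and has $|r_j|\le t$ throughout $F$.

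Let $f,f'$ be bad, with couples $(y,u)$ and $(y',u')$. Let $V$ be the total variation of the sequence $u'_j-u_j$ along $F$. Put $X=(u-u')\cdot s(y'-y)$.

For $j\notin F$ the cost is unchanged, so the sign conditions give $(u_j-u'_j)(y'_j-y_j)\le0$. Along $F$, the partial sums of $s(y'-y)$ lie in $(-1,1)$. Summation by parts and (4.2) give

$$X\le V+O(\sqrt m).$$

On the other hand, $V=\gamma\cdot(u'-u)$ for a $k$-balanced $\gamma$. Since $\sqrt m\le m/\kappa$, (3.1) gives

$$V=O\big(k+L^{3/2}\sqrt{kV}+L^2\sqrt{km/\kappa}\big),$$

and so $V=O(H(k))$.

By (4.1), the sequence $(f'_j-f_j)/s_j$ then has total variation

$$O(\beta H(k)+kt)=O(k(K+h)/m)$$

along $F$. Thus, for all bad costs, the $k-1$ successive differences of $f_j/s_j$ lie in a single $\ell_1$-ball of this radius.

These differences have joint density at most $e^{O(k)}$, and an $\ell_1$-ball of radius $R$ in $\mathbb R^{k-1}$ has volume $(2R)^{k-1}/(k-1)!$. So the costs are bad with probability at most $(O(K+h)/m)^{k-1}$.

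Sum over the patterns and the at most $(em/k)^k$ sets $F$. For large $C$ the total is $O(m2^{-k})$. Since $k\ge\sqrt m$, summing over $h$ completes the proof. □

## 5. Lower Bounds

Let $N^*$ be the least number of leaves of a tree that is complete for $Z_C$.

**Theorem 4** *Assume (i)–(iv) and $m^{1+\varepsilon}\le n\le m^{3/2-\varepsilon}$. Then*

$$\mathbb E(Z-Z_C)=\tilde\Omega(\kappa^2),\qquad \mathbb E\log N^*=\tilde\Omega\big(\min(n/\sqrt m,\ \kappa^3)\big).$$

*If also $n\ge m^{5/4}$, both bounds hold without the expectations, with probability $1-o(1)$.*

Proof: A *pair solution* consists of two points $(x^1,y^1)$ and $(x^2,y^2)$ that each satisfy (D), (B), (T), (N), (I), and whose average satisfies (C). Its value is their average cost. Let $Z_2$ be the least such value, and put $\Gamma=Z-Z_2$. Then $0\le\Gamma\le Z-Z_C$.

Let $\mathcal F$ denote all the data except the $U_j$. Lemma 7 shows that, with probability $1-o(1)$,

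$$\mathbb E(\Gamma\mid\mathcal F)=\tilde\Omega(\kappa^2).\tag{5.1}$$

Lemma 8 shows that, very likely,

$$\Gamma=O(\beta H(k))=\tilde O\big(\beta k+\sqrt{\kappa k}\big),\qquad k=\lceil\log_2N^*+20L\rceil.\tag{5.2}$$

Since $H$ is concave and $\kappa^2/\beta=\Theta(n/\sqrt m)$, these prove the bounds in expectation.

For the last assertion we show that $\Gamma$ is concentrated. It is a piecewise linear function of the $U_j$. Its gradient is $y-(y^1+y^2)/2$, where $y$ is optimal for $Z$ and $y^1,y^2$ are optimal for $Z_2$.

Both $y$ and $(y^1+y^2)/2$ have cost at most $Z$ in the linear program. Use (4.4), Theorem 3(a), and (4.3) with $t=K/m$. These show that, very likely, both vectors are within $\ell_1$-distance $O(K)$ of $\bar y$.

So $|\nabla\Gamma|^2$ is very likely $O(K)$, and it is always at most $m$. The Poincaré inequality on $[0,90]^m$ gives

$$\mathbb E\,\mathrm{Var}(\Gamma\mid\mathcal F)=O(K).$$

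When $n\ge m^{5/4}$, this is $\tilde O(\kappa^3)$. By (5.1) and Chebyshev's inequality, $\Gamma=\tilde\Omega(\kappa^2)$ with probability $1-o(1)$. Now apply (5.2). □

We first describe good solutions coarsely. Choose the constant $\theta>0$ so that

$$\mathbb E[\sigma_j\mathbf 1(f_j<\theta\sigma_j)]=\mathbb E\sigma_j/\rho,$$

and put $\hat y_j=\mathbf 1(f_j<\theta\sigma_j)$.

**Lemma 5:** *Very likely, $\hat y$ has $\Omega(m)$ zero entries, and each member $(x,y)$ of a pair solution of value at most $Z$ satisfies*

$$\ell(x)=O(mL^2),\qquad s\cdot y-m=O(\beta mL^2),\qquad\|y-\hat y\|_1=O(\sqrt\beta\,mL^2).$$

*In particular, this holds for an optimal solution of CPLP.*

Proof: Write $\theta\sigma_j=\theta's_j$, where $\theta'=\Theta(1)$. Up to a term independent of $(x,y)$, the cost equals

$$\Delta(x,y)=\sum_j|f_j-\theta\sigma_j|\,|y_j-\hat y_j|+\theta'(s\cdot y-m)+\beta\ell(x).$$

All three terms are nonnegative under (T).

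Very likely $|s\cdot\hat y-m|=O(\sqrt{mL})$. Since $\sum_js_j=\rho m$, this gives the first assertion. Starting from $\hat y$, open $O(\sqrt{mL})$ more facilities to satisfy (T), without looking at the positions. Scale the open capacities down to total $m$.

By Bernstein's inequality, demand and capacity very likely differ by $O(hL)$ in every dyadic square of side $h$. Match them from the smallest squares upward, as in [2]. Each level costs $O(mL)$, so $\ell(x)=O(mL^2)$.

Hence an optimal solution has $\Delta=O(\beta mL^2)$. The same bound then holds for each member of a pair of value at most $Z$. This proves the first two estimates. The third follows because, very likely, only $O(m\sqrt\beta)$ facilities have $|f_j-\theta\sigma_j|\le\sqrt\beta$. □

Next we show that averaging two solutions saves money near a facility on which they differ. Let $a>0$ be a constant with $s_j\ge10a$ for all $j$. Define

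$$R_0=1,\qquad R_{t+1}=R_t+L^4R_t^2/a,\qquad R=R_4.$$

Thus $R$ is at most a fixed power of $L$. A feasible solution $(x,y)$ is *regular at $j$* if:

(R1) for $t=0,1,2,3$, the shipments with an endpoint within $R_t$ of $p_j$ contribute at most $L^4R_t^2$ to $\ell(x)$;

(R2) the open facilities within $R$ of $p_j$ have total unused capacity at most $a$;

(R3) $y_k=\hat y_k$ for every $k\ne j$ within $2R$ of $p_j$;

(R4) any two facilities within $R$ of $p_j$ are at least $R^{-2}$ apart.

Consider an optimal solution. By (2.1) and Lemma 5, (R1) very likely fails at only $O(m/L)$ facilities. Likewise (R2) and (R3) fail at $\tilde O(m\sqrt\beta)$ facilities, and $\beta=O(m^{-\varepsilon})$. At a given facility, (R4) fails with probability $O(R^{-2})$. Hence

$$\text{the expected number of facilities at which the optimum is not regular is } o(m).\tag{5.3}$$

**Lemma 6:** *Very likely the positions have the following property, for some $g=\tilde\Omega(1)$. Suppose two feasible solutions differ in $y_j$, and are both regular at $j$, for $N$ facilities $j$. Then $Z_2$ is at most their average cost minus $\beta gN$.*

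Proof: Call the solutions $(x,y)$ and $(x',y')$, and take such a $j$, say with $y_j=1$ and $y'_j=0$. Regard the amount $d_ix_{ik}x'_{il}$ as demand of client $i$ that is served by $k$ in $x$ and by $l$ in $x'$. Distances below are measured from $p_j$.

By (R1), in either solution, shipments with one end within $R_t$ and the other beyond $R_{t+1}$ total at most $a$. Let $W$ be the set of facilities other than $j$ within $R_2$.

By (R2), facility $j$ serves at least $9a$ in $x$. At least $8a$ of this comes from clients within $R_1$, and at least $7a$ of it is served by $W$ in $x'$.

By (R2) and (R3), the load of $W$ in $x'$ exceeds its load in $x$ by at most $a$. So at least $6a$ is served by $W$ in $x$ and outside $W$ in $x'$. At least $4a$ of this has its client within $R_3$ and its $x'$-facility within $R$.

By (2.1), some pair $k\ne l$ accounts for at least $\mu=\Omega(R^{-4}L^{-2})$ of this demand. By (R3), both $k$ and $l$ are open in both solutions.

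Put $\phi(z)=|z-p_k|-|z-p_l|$, $\chi(z)=|z-p_k|+|z-p_l|$ and $\omega=|p_k-p_l|\ge R^{-2}$. On each side of the line through $p_k$ and $p_l$, the area element is

$$\frac{(\chi^2-\phi^2)\,d\chi\,d\phi}{4\sqrt{(\chi^2-\omega^2)(\omega^2-\phi^2)}}.$$

So the part of the disc of radius $R$ where $\phi$ lies in an interval of length $\nu$ has area $O(R^2\sqrt{\nu/\omega})=O(R^3\sqrt\nu)$.

Apply Chernoff's bound to all $j,k,l$ and a grid of intervals. Very likely, every such region contains demand $O(R^3\sqrt\nu+L/\kappa)$. Since $\kappa\ge m^\varepsilon$, this is less than $\mu/2$ for a suitable $\nu=\tilde\Omega(1)$.

Take exactly $\mu$ of the demand found above and order it by $\phi$. Its top and bottom quarters are then at least $\nu$ apart. In $x$, move the top quarter from $k$ to $l$. In $x'$, move the bottom quarter from $l$ to $k$. The average loads do not change, so we still have a pair solution. Its value falls by at least $\beta\mu\nu/8$.

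By (R3), the discs of radius $R$ around the $N$ facilities are disjoint. All the exchanges can therefore be made together. Take $g=\mu\nu/8$. □

**Lemma 7:** *With probability $1-o(1)$, (5.1) holds.*

Proof: Fix all data except $U_j$. Consider the best solution with $y_j=1$ and the best with $y_j=0$, breaking ties without reference to $U_j$. Neither depends on $U_j$. There is a threshold $\tau_j$, also independent of $U_j$, such that the first is optimal when $U_j<\tau_j$ and the second when $U_j>\tau_j$.

Similarly, $\hat y_j=1$ exactly when $U_j<h_j$, where $h_j=\theta\sigma_j-V_j\sqrt{\sigma_j}$. This event has probability strictly between 0 and 1, and $h_j$ is continuous on a connected domain. So for some constant $\alpha>0$, the set

$$J_0=\{j:2\alpha\le h_j\le90-2\alpha\}$$

very likely has $\Omega(m)$ members.

Call $j$ *ready* if $\alpha\le\tau_j\le90-\alpha$ and both solutions above are regular at $j$. Readiness does not depend on $U_j$.

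Suppose $j\in J_0$ is not ready. Then, with probability at least $\alpha/90$ over $U_j$, the optimum either has $y_j\ne\hat y_j$ or is not regular at $j$. By Lemma 5 and (5.3), the expected number of such $j$ is $o(m)$. By Markov's inequality, their expected number given $\mathcal F$ is at most $|J_0|/4$ with probability $1-o(1)$. Fix such an $\mathcal F$, with positions as in Lemma 6.

Let $0<\eta\le\alpha$. Independently for each $j$, set $U'_j=U_j\pm\eta$ with a fair random sign, except that $U'_j=U_j$ if this would leave $[0,90]$. Then $(U_j,U'_j)$ is exchangeable. Let $y$ and $y'$ be optimal for $U$ and $U'$ respectively.

The two optimal values have the same mean. So the cost of $y'$ under $U$ exceeds $Z$, on average, by

$$\sum_j\mathbb E\big[(U_j-U'_j)\mathbf 1(U'_j<\tau'_j)\big]
=\tfrac12\sum_j\mathbb E\big[(U_j-U'_j)\big(\mathbf 1(U'_j<\tau'_j)-\mathbf 1(U_j<\tau'_j)\big)\big]\le\frac{m\eta^2}{180}.$$

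On average, at least $|J_0|/2$ facilities are ready for both $U$ and $U'$. Take one of them and suppose, by symmetry, that $\tau_j\ge\tau'_j$. The event

$$\tau_j-\eta<U_j<\tau_j,\qquad U'_j=U_j+\eta$$

has conditional probability $\eta/180$. On this event $y_j\ne y'_j$, and both solutions are regular at $j$. Lemma 6 now gives

$$\mathbb E(\Gamma\mid\mathcal F)\ge\frac{\beta g\eta|J_0|-m\eta^2}{360}.$$

Take $\eta=\beta g|J_0|/2m$, which is below $\alpha$ for large $m$. The right side is $\Omega(\beta^2g^2m)=\tilde\Omega(\kappa^2)$. □

**Lemma 8:** *Very likely, (5.2) holds.*

Proof: Assume the conclusions of Theorem 2 and Lemma 5. Take an optimal pair solution and a complete tree with $N^*$ leaves. For $e=1,2$, let $J_e$ be the set of facilities open in $y^e$ only.

By Lemma 5, $\Omega(m)$ facilities are closed in both members. Choose among them a reserve $A$ of $\lceil C\sqrt{kL}\rceil$ facilities, where $C$ is a large constant. This is possible because $k=O(m)$. Write $s(\cdot)$ for the total capacity of a set.

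Follow a random path down the tree. Answer a branching on $j\in A$ with 1, a branching on $j\in J_1\cup J_2$ with a fair coin $\xi_j$, and any other branching with the common value $y^1_j=y^2_j$. Stop if more than $k$ coins would be needed. A leaf requiring $t$ coins is reached with probability $2^{-t}$. So we reach a leaf except with probability $N^*2^{-k}\le m^{-10}$.

Let $F_e\subseteq J_e$ be the set of facilities that received coins. Toss further coins, always on the side with smaller $s(F_e)$, until $|s(F_1)-s(F_2)|\le\max_js_j$ or that side is exhausted. In all, $O(k)$ coins are used. Put

$$M_e=\sum_{j\in F_e}(2\xi_j-1)s_j .$$

By Azuma's inequality, $|M_1|,|M_2|\le s(A)/2$ except with probability $O(m^{-10})$. Call the outcome *successful* if this holds and a leaf was reached.

For a successful outcome we build a pair solution at that leaf. In both $y^1$ and $y^2$, open $A$ and set $y_j=\xi_j$ on $F_1\cup F_2$. The open capacity of $y^1$ changes by

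$$s(A)+\tfrac12\big(s(F_2)-s(F_1)\big)+\tfrac12(M_1+M_2),$$

and symmetrically for $y^2$. If the two sides were balanced, both changes are nonnegative. If instead the lighter side, say $F_2$, was exhausted, then the change for $y^2$ is nonnegative and now $y^1\ge y^2$. In either case both vectors satisfy (T).

Define a base capacity vector $w^e$ as follows. It equals the load of $x^e$ on facilities originally open in both members, $s_j$ on $J_e$, $s_j/2$ on $A$, and 0 elsewhere. Then $G(w^e)\le\ell(x^e)$. Let

$$\delta^e_j=(2\xi_j-1)s_j\ \text{ on }F_e,\qquad \delta^e_j=-M_es_j/s(A)\ \text{ on }A,\qquad\delta^e_j=0\ \text{ elsewhere.}$$

Replace $x^e$ by an optimal assignment for the capacity vector $w^e+\delta^e$.

This assignment uses only facilities open in the new $y^e$. The average also satisfies (C). Indeed, a facility in $F_e$ receives capacity $2\xi_js_j$ in one member and 0 in the other, a facility in $A$ receives at most $s_j$ in each, and the remaining capacities are unchanged. We have therefore built a pair solution consistent with the leaf, and its value is at least $Z$.

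Let $u^e$ be a price vector for $w^e$, chosen before the coins are tossed. Since $\delta^e$ has sum zero, (3.2) shows that every successful outcome satisfies

$$\Gamma\le O(|A|)+\sum_{j\in F_1\cup F_2}(\xi_j-\tfrac12)f_j+\frac\beta2\sum_{e=1}^2\big(-u^e\cdot\delta^e+\mathrm{err}(\delta^e)\big),\tag{5.4}$$

where $\mathrm{err}$ is the error term of (3.2).

Each coin is fair given the past, so the linear terms in (5.4) have mean zero. Orthogonality of martingale increments, applied in each dyadic square, shows that the part of $\delta^e$ on $F_e$ has expected squared norm $O(kL)$. The part on $A$ has squared norm $O(LM_e^2)$, which also has mean $O(kL)$. Since $\|\delta^e\|_1=O(k)$, we get $\mathbb E\,\mathrm{err}(\delta^e)=O(H(k))$.

Some capacity of $w^e$ is unused, so $\max_ju^e_j=O(\sqrt m)$. The right side of (5.4) is therefore $O(m^3)$ in absolute value for every outcome, and the unsuccessful outcomes are negligible. Averaging gives

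$$\Gamma=O\big(\sqrt{kL}+\beta H(k)\big)=O(\beta H(k)).\qquad□$$

## 6. Conclusion

For the test problems of [7] with $m^{5/4}\le n\le m^{3/2-\varepsilon}$, the quantity $n/\sqrt m$ governs both questions we asked. Up to logarithmic factors, it is the logarithm of the size of a best-bound tree, and its square divided by $m$ is the absolute gap. Since $Z=\Omega(m)$, all seven bounds have vanishing relative error. Yet none of them gives a polynomial-size proof of optimality by branching on the facility variables.

Stronger bounds and better branching rules can still matter greatly at practical sizes. Our results show only that their effect is confined to logarithmic factors in the gap and in the logarithm of the tree size. The lower bounds do not cover branching on general disjunctions, or cuts that improve on $Z_C$.

For $m\le n<m^{5/4}$ the exponents remain open. When $n$ is proportional to $m$, Theorem 3 gives a gap of $\tilde O(m^{1/3})$ and trees of size $\exp(\tilde O(m^{2/3}))$, and we prove no lower bound. The threshold $m^{5/4}$ comes from the sampling error in Lemma 3, so a local form of that lemma would be the natural way to extend the range.

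## References

[1] S. Ahn, C. Cooper, G. Cornuéjols and A. Frieze, "Probabilistic Analysis of a Relaxation for the k-Median Problem", *Mathematics of Operations Research* 13 (1988), 1-31.

[2] M. Ajtai, J. Komlós and G. Tusnády, "On Optimal Matchings", *Combinatorica* 4 (1984), 259-264.

[3] H.-C. An, M. Singh and O. Svensson, "LP-Based Algorithms for Capacitated Facility Location", *SIAM Journal on Computing* 46 (2017), 272-306.

[4] M. Anthony and J. Shawe-Taylor, "A Result of Vapnik with Applications", *Discrete Applied Mathematics* 47 (1993), 207-217.

[5] R. Beier and B. Vöcking, "Typical Properties of Winners and Losers in Discrete Optimization", *SIAM Journal on Computing* 35 (2006), 855-881.

[6] S. Borst, D. Dadush, S. Huiberts and S. Tiwari, "On the Integrality Gap of Binary Integer Programs with Gaussian Data", *Mathematical Programming* 197 (2023).

[7] G. Cornuéjols, R. Sridharan and J. M. Thizy, "A Comparison of Heuristics and Relaxations for the Capacitated Plant Location Problem", *European Journal of Operational Research* 50 (1991), 280-297. Section and theorem numbers refer to the Carnegie Mellon report version.

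[8] A. Delalande and Q. Mérigot, "Quantitative Stability of Optimal Transport Maps under Variations of the Target Measure", *Duke Mathematical Journal* 172 (2023).

[9] S. S. Dey, Y. Dubey and M. Molinaro, "Branch-and-Bound Solves Random Binary IPs in Poly(n)-Time", *Mathematical Programming* 200 (2023).

[10] S. S. Dey, Y. Dubey and M. Molinaro, "Lower Bounds on the Size of General Branch-and-Bound Trees", *Mathematical Programming* 198 (2023).

[11] M. E. Dyer and A. M. Frieze, "Probabilistic Analysis of the Multidimensional Knapsack Problem", *Mathematics of Operations Research* 14 (1989), 162-176.

[12] M. Gasse, D. Chételat, N. Ferroni, L. Charlin and A. Lodi, "Exact Combinatorial Optimization with Graph Convolutional Neural Networks", *Advances in Neural Information Processing Systems* 32 (2019).

[13] A. Klose and S. Görtz, "A Branch-and-Price Algorithm for the Capacitated Facility Location Problem", *European Journal of Operational Research* 179 (2007), 1109-1125.

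[14] S. G. Kolliopoulos and Y. Moysoglou, "Sherali-Adams Gaps, Flow-Cover Inequalities and Generalized Configurations for Capacity-Constrained Facility Location", arXiv:1312.0722 (2013).
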